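\documentclass{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A short proof of the Gauss-Radau upper bound for the block
conjugate gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the paper [Meurant and Tich\'{y}, arXiv:2502.14979, 2025] a block
Gauss-Radau quadrature rule was shown to give upper bounds on the
$A$-norms of the errors in the block conjugate gradient (BCG) algorithm.
In this paper, we give a short proof of that theorem. First, we write
the bound as the error matrix $R_k^TA^{-1}R_k$ with $A$ replaced by a
smaller matrix $A_k$, which is built from an orthogonal projector. We
then obtain the theorem from the fact that the projectors increase with
$k$. The proof also shows that the residual block vector need not vanish
at any iteration, and that the bound is sharp.
\end{abstract}

\section{Introduction}

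The block conjugate gradient (BCG) algorithm of D.P.~O'Leary \cite{ol1980}
dates from 1980. Given a real symmetric positive definite $n\times n$
matrix $A$ and a real $n\times m$ matrix $B$, it computes approximations
$X_k$ to the solution of
\[
AX=B.
\]
For $m=1$, the use of Gauss-Radau quadrature to bound the error goes back
to the work of G.H.~Golub and his collaborators; see
\cite{go1974,gme2010}. In 2025, G.~Meurant and P.~Tich\'{y}
\cite[Theorem~7.6]{mt2025} extended the upper bound on the $A$-norm of
the error to BCG. Our goal is to simplify the proof of their theorem.

We know of two earlier approaches to the block case. The proof in
\cite{mt2025} relates the coefficients of BCG to those of the block
Lanczos algorithm, compares the factorizations of three block tridiagonal
matrices, derives a recurrence for the bound, and establishes by induction
that certain blocks are positive definite. The sign of the quadrature
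remainder is then inferred from a last iteration at which the whole
residual block vanishes. J.~Zimmerling, V.~Druskin, and V.~Simoncini
\cite[Theorem~1 and Proposition~3]{zds2025} obtained corresponding
inequalities for resolvents. They convert the block Lanczos matrix into a
matrix Stieltjes continued fraction, prove that its truncations are
monotone, and pass to the limit.

The proof given here needs no relations between coefficients, no
recurrence or continued fraction for the bound, and no termination or
limit. It uses the orthogonality of the BCG residuals and the ordering of
projectors onto nested subspaces. Our tool is not new: it is the
Nystr\"{o}m approximation of a shift of $A$, which in operator theory is
the smallest nonnegative extension of M.G.~Krein \cite{kr1947}. Its
expression by a projector can be found in A.~Gittens and M.W.~Mahoney
\cite{gima2016}, and its basic properties in
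\cite[Proposition~2.9]{ep2025}. The idea of comparing operators also has a
precedent in the scalar moment problem, where B.~Simon \cite{si1998}
approximates the Krein extension monotonically by Jacobi matrices with a
modified last diagonal entry. Our contribution is to express the BCG bound
by this approximation and to deduce the theorem, with its strict
inequalities. We prove all the properties of the approximation that we use.

\smallskip

Section~\ref{s-bcg} collects the standard facts about the BCG and block
Lanczos algorithms. In section~\ref{s-radau} we define the Gauss-Radau
bound as in \cite{mt2025} and rewrite it with a projector. The theorem is
proved in section~\ref{s-bound}. Section~\ref{s-comp}, on which that proof
does not depend, recovers the recurrence used in computations.

\smallskip

We keep the notation of \cite{mt2025} and work in exact arithmetic. For
symmetric matrices, $G\preceq H$ means that $H-G$ is positive
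semidefinite. If $G$ is positive definite, then $G\preceq H$ implies
$H^{-1}\preceq G^{-1}$, as one sees by inverting
$G^{-1/2}HG^{-1/2}\succeq I$.

\section{The block CG and block Lanczos algorithms}
\label{s-bcg}

Starting from $P_0=R_0=B-AX_0$, iteration $k$ of BCG computes
\begin{align*}
\Upsilon_{k-1}&=(P_{k-1}^TAP_{k-1})^{-1}(R_{k-1}^TR_{k-1}),\\
X_k&=X_{k-1}+P_{k-1}\Upsilon_{k-1},\\
R_k&=R_{k-1}-AP_{k-1}\Upsilon_{k-1},\\
P_k&=R_k+P_{k-1}(R_{k-1}^TR_{k-1})^{-1}(R_k^TR_k).
\end{align*}
The squared $A$-norms of the columns of $X-X_k$ are the diagonal entries of
\[
\mathfrak{E}_k\equiv(X-X_k)^TA(X-X_k)=R_k^TA^{-1}R_k.
\]
We also need the matrix
\begin{equation}
\Theta_{k-1}\equiv(R_{k-1}^TR_{k-1})\Upsilon_{k-1}
=(P_{k-1}\Upsilon_{k-1})^TA(P_{k-1}\Upsilon_{k-1}).
\label{eq-Theta}
\end{equation}

Throughout the paper, $R_0,\dots,R_{\ell-1}$ have full column rank, while
$R_\ell$ may have any rank. Let $\mathcal{K}_0=\{0\}$ and
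$\mathcal{K}_k=\mathrm{colspan}\{R_0,AR_0,\dots,A^{k-1}R_0\}$. We use the
following classical properties of BCG \cite{ol1980}. The first $\ell$
iterations are well defined and, for $k=1,\dots,\ell$,
\begin{equation}
\mathcal{K}_k=\mathrm{colspan}\{P_0,\dots,P_{k-1}\},\qquad
R_k\perp\mathcal{K}_k.
\label{eq-orth}
\end{equation}
Since $AP_{j-1}=(R_{j-1}-R_j)\Upsilon_{j-1}^{-1}$, it follows that
$\mathcal{K}_{k+1}=\mathrm{colspan}\{R_0,\dots,R_k\}$ for
$k=0,\dots,\ell$.

The block Lanczos algorithm started from $R_0$ produces block vectors
$V_j$ such that the columns of $\mathcal{V}_k=(V_1,\dots,V_k)$ are an
orthonormal basis of $\mathcal{K}_k$; see \cite{gme2010}. Thus $R_k$ and
$V_{k+1}$ have the same column space, and we can write
\begin{equation}
R_k=(-1)^kV_{k+1}\Phi_k,\qquad k=0,\dots,\ell.
\label{eq-RV}
\end{equation}
With $T_k=\mathcal{V}_k^TA\mathcal{V}_k$ and $\Gamma_k=V_{k+1}^TAV_k$, the
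inclusions $A\mathcal{K}_j\subseteq\mathcal{K}_{j+1}$ give
\begin{equation}
A\mathcal{V}_k=\mathcal{V}_kT_k+V_{k+1}\Gamma_kE_k^T,\qquad k=1,\dots,\ell,
\label{eq-Lanczos}
\end{equation}
where $E_k$ consists of the last $m$ columns of $I_{km}$. The blocks
$V_1,\dots,V_\ell$ have $m$ columns. The last one, $V_{\ell+1}$, has
$\mathrm{rank}(R_\ell)$ columns, so $\Phi_\ell$ and $\Gamma_\ell$ may be
rectangular or empty. This will not require a separate argument.

\section{The block Gauss-Radau quadrature rule}
\label{s-radau}

Let $\lambda_1$ denote the smallest eigenvalue of $A$ and fix
$0<\mu<\lambda_1$. Then
\[
F\equiv A-\mu I\quad\mbox{and}\quad
T_k-\mu I=\mathcal{V}_k^TF\mathcal{V}_k
\]
are positive definite. The rule with prescribed node $\mu$ is given by
$T_1^{(\mu)}=\mu I_m$ and
\begin{equation}
T_{k+1}^{(\mu)}=
\begin{pmatrix}
T_k & E_k\Gamma_k^T\\
\Gamma_kE_k^T & \mu I+\Gamma_kE_k^T(T_k-\mu I)^{-1}E_k\Gamma_k^T
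\end{pmatrix}.
\label{eq-Tmu}
\end{equation}
The last diagonal block is the only one for which the Schur complement of
$T_k-\mu I$ in $T_{k+1}^{(\mu)}-\mu I$ vanishes, that is, for which the
multiplicity of $\mu$ as an eigenvalue equals the order of that block.

Let $\Delta_{k+1}^{(\mu)}$ be the last block pivot of $T_{k+1}^{(\mu)}$,
which is the Schur complement of $T_k$ in it, with
$\Delta_1^{(\mu)}=\mu I_m$. The Gauss-Radau bound is
\begin{equation}
\Theta_k^{(\mu)}\equiv\Phi_k^T[\Delta_{k+1}^{(\mu)}]^{-1}\Phi_k,
\qquad k=0,\dots,\ell,
\label{eq-Thetamu}
\end{equation}
and is zero if $R_k=0$. In \cite{mt2025} this matrix is written as
$(R_k^TR_k)\Upsilon_k^{(\mu)}$ with
$\Upsilon_k^{(\mu)}=\Phi_k^{-1}[\Delta_{k+1}^{(\mu)}]^{-1}\Phi_k$. When
$R_\ell$ is rank deficient, $\Theta_\ell^{(\mu)}$ is evaluated there by a
recurrence; section~\ref{s-comp} confirms that the value is again
\eqref{eq-Thetamu}.

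The matrices $T_{k+1}^{(\mu)}$ have different orders. To compare them with
each other and with $A$, we introduce the $n\times n$ matrices
\[
A_0\equiv\mu I,\qquad
A_k\equiv\mu I+F\mathcal{V}_k(\mathcal{V}_k^TF\mathcal{V}_k)^{-1}
\mathcal{V}_k^TF,\quad k=1,\dots,\ell.
\]
The second term is the Nystr\"{o}m approximation of $F$ on $\mathcal{K}_k$.

\smallskip

\begin{lemma}
\label{l-Ak}
We have $\mu I=A_0\preceq A_1\preceq\dots\preceq A_\ell\preceq A$.
Moreover, for $k=0,\dots,\ell$,
\begin{enumerate}
\item[{\rm(a)}] $A_ky=Ay$ if and only if $y\in\mathcal{K}_k$;
\item[{\rm(b)}] $A_k^{-1}$ maps $\mathcal{K}_{k+1}$ into itself;
\item[{\rm(c)}] $\Theta_k^{(\mu)}$ is well defined and equal to
$R_k^TA_k^{-1}R_k$.
\end{enumerate}
\end{lemma}

\smallskip

\begin{proof}
Let $Q_k$ be the orthogonal projector onto $F^{1/2}\mathcal{K}_k$. The
definition of $A_k$ says that
\begin{equation}
A_k=\mu I+F^{1/2}Q_kF^{1/2},\qquad A-A_k=F^{1/2}(I-Q_k)F^{1/2}.
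\label{eq-proj}
\end{equation}
The subspaces are nested, so $0=Q_0\preceq\dots\preceq Q_\ell\preceq I$.
This gives the inequalities, and the second formula in \eqref{eq-proj}
gives (a).

For $k\ge1$, relation \eqref{eq-Lanczos} reads
\[
F\mathcal{V}_k=\mathcal{V}_{k+1}
\begin{pmatrix}T_k-\mu I\\ \Gamma_kE_k^T\end{pmatrix}.
\]
Substituting this in the definition of $A_k$ and comparing with
\eqref{eq-Tmu}, we find
\begin{equation}
A_k=\mu I+\mathcal{V}_{k+1}(T_{k+1}^{(\mu)}-\mu I)\mathcal{V}_{k+1}^T,
\label{eq-AkT}
\end{equation}
which is also true for $k=0$. Hence
$A_k\mathcal{V}_{k+1}=\mathcal{V}_{k+1}T_{k+1}^{(\mu)}$. Since $A_k$ is
positive definite, so is $T_{k+1}^{(\mu)}$, and
\[
A_k^{-1}\mathcal{V}_{k+1}=\mathcal{V}_{k+1}[T_{k+1}^{(\mu)}]^{-1}.
\]
This proves (b). It also shows that $V_{k+1}^TA_k^{-1}V_{k+1}$ is the last
diagonal block of $[T_{k+1}^{(\mu)}]^{-1}$, which is the inverse of the
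Schur complement $\Delta_{k+1}^{(\mu)}$. With \eqref{eq-RV}, we get (c).
\end{proof}

\section{How to bound the error}
\label{s-bound}

We can now prove \cite[Theorem~7.6]{mt2025}. In that paper the last
assertion below is made under the additional hypothesis $R_\ell=0$.

\smallskip

\begin{theorem}
\label{t-main}
Suppose that $0<\mu<\lambda_1$ and that $R_0,\dots,R_{\ell-1}$ have full
column rank. Then the matrices
\[
B_j^{(\mu)}\equiv(\Theta_{j-1}^{(\mu)}-\Theta_{j-1})-\Theta_j^{(\mu)},
\qquad j=1,\dots,\ell,
\]
are symmetric positive definite. For $k=1,\dots,\ell$, we have
\begin{equation}
\Theta_{k-1}^{(\mu)}-\mathfrak{E}_{k-1}
=\sum_{j=k}^{\ell}B_j^{(\mu)}
+\left(\Theta_\ell^{(\mu)}-\mathfrak{E}_\ell\right),
\label{eq-main}
\end{equation}
and $\Theta_{k-1}^{(\mu)}-\mathfrak{E}_{k-1}$ is positive definite.
\end{theorem}

\smallskip

\begin{proof}
Fix $j$, put $S=P_{j-1}\Upsilon_{j-1}$, and let $M$ be either $A$ or
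$A_j$. The columns of $S$ lie in $\mathcal{K}_j$, so $S^TR_j=0$ and, by
Lemma~\ref{l-Ak}(a), $MS=AS$. Therefore $R_{j-1}=MS+R_j$ and, by
\eqref{eq-Theta},
\begin{equation}
R_{j-1}^TM^{-1}R_{j-1}=\Theta_{j-1}+R_j^TM^{-1}R_j.
\label{eq-Pyth}
\end{equation}
For $M=A$ this is $\mathfrak{E}_{j-1}=\Theta_{j-1}+\mathfrak{E}_j$. Thus
$B_j^{(\mu)}=(\Theta_{j-1}^{(\mu)}-\mathfrak{E}_{j-1})
-(\Theta_j^{(\mu)}-\mathfrak{E}_j)$, and summation gives \eqref{eq-main}.
For $M=A_j$, relation \eqref{eq-Pyth} and Lemma~\ref{l-Ak}(c) give
\begin{equation}
B_j^{(\mu)}=R_{j-1}^T\left(A_{j-1}^{-1}-A_j^{-1}\right)R_{j-1}.
\label{eq-B}
\end{equation}
The middle factor is positive semidefinite because $A_{j-1}\preceq A_j$.

Suppose that $z^TB_j^{(\mu)}z=0$. Then $r=R_{j-1}z$ is in the null space
of the middle factor, so we can put $y=A_{j-1}^{-1}r=A_j^{-1}r$. Since
$r\in\mathcal{K}_j$, part (b) of the lemma gives $y\in\mathcal{K}_j$.
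By part (a),
\[
Ay=A_jy=r=A_{j-1}y,
\]
and by part (a) again, $y\in\mathcal{K}_{j-1}$. But
$r\perp\mathcal{K}_{j-1}$, so $y^TAy=y^Tr=0$. Hence $y=0$ and $r=0$, and
$z=0$ because $R_{j-1}$ has full column rank. This shows that
$B_j^{(\mu)}$ is positive definite.

Finally, $A_\ell\preceq A$ gives
\[
\Theta_\ell^{(\mu)}-\mathfrak{E}_\ell
=R_\ell^T\left(A_\ell^{-1}-A^{-1}\right)R_\ell\succeq0,
\]
so the right-hand side of \eqref{eq-main} is positive definite.
\end{proof}

\smallskip

Relation \eqref{eq-Pyth} with $M=A$ is the block form
\cite[Theorem~5.1]{mt2025} of an identity of M.R.~Hestenes and E.~Stiefel
\cite{hs1952}. The point of the proof is that it holds equally for $A_j$.

Taking diagonal entries, we obtain for the columns $x^{(i)}$ of $X$ and
$x_k^{(i)}$ of $X_k$
\[
\Vert x^{(i)}-x_k^{(i)}\Vert_A^2\le(\Theta_k^{(\mu)})_{i,i},
\qquad k=0,\dots,\ell,
\]
with strict inequality for $k<\ell$. The removal of the hypothesis
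$R_\ell=0$ matters when $m>1$. That hypothesis makes $\mathcal{K}_\ell$
invariant under $A$, so it can hold only if $m$ divides the dimension of
the largest block Krylov subspace.

The matrices $A_k$ also show that the bound is sharp. For $0<t\le1$, the
matrix $M_t=(1-t)A_k+tA$ has all its eigenvalues above $\mu$ and agrees
with $A$ on $\mathcal{K}_k$. With the same initial residual, the first $k$
iterations of BCG therefore produce the same residuals, directions, and
coefficients for $M_t$ as for $A$. The error matrix for $M_t$ is
$R_k^TM_t^{-1}R_k$, which tends to $\Theta_k^{(\mu)}$ as $t\to0$. No
smaller bound can be deduced from these data and $\mu$.

\section{How to compute the bound}
\label{s-comp}

The matrices $A_k$ are never formed in practice. One uses instead the
recurrence of \cite[Theorem~7.4]{mt2025}, which for $m=1$ was obtained in
\cite{mt2013}. In our approach it is a consequence of
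Theorem~\ref{t-main} and a rank count.

\smallskip

\begin{proposition}
\label{p-rec}
Under the assumptions of Theorem~\ref{t-main}, we have
$\Theta_0^{(\mu)}=\mu^{-1}R_0^TR_0$ and, for $k=1,\dots,\ell$,
\[
\Theta_k^{(\mu)}
=(R_k^TR_k)\left[\mu\Lambda_k+R_k^TR_k\right]^{-1}\Lambda_k,
\qquad\Lambda_k\equiv\Theta_{k-1}^{(\mu)}-\Theta_{k-1}.
\]
\end{proposition}

\begin{proof}
The value for $k=0$ follows from $A_0=\mu I$. For $k\ge1$, the matrix
\[
N=A_{k-1}^{-1}-A_k^{-1}=A_{k-1}^{-1}(A_k-A_{k-1})A_k^{-1}
\]
has rank $m$ by \eqref{eq-proj}. Put $W=R_{k-1}-R_k$ and
$\Psi=\mu^{-1}R_k^TR_k$. We have $A_k^{-1}W=P_{k-1}\Upsilon_{k-1}$ by
Lemma~\ref{l-Ak}(a), and $A_{k-1}^{-1}R_k=\mu^{-1}R_k$ by \eqref{eq-AkT}.
Together with \eqref{eq-Theta}, \eqref{eq-orth}, and
Lemma~\ref{l-Ak}(c), this yields
\[
(W,R_k)^TN\,(W,R_k)=
\begin{pmatrix}\Theta_{k-1}^{(\mu)}+\Psi & -\Psi\\ -\Psi & \Psi\end{pmatrix}
-\begin{pmatrix}\Theta_{k-1} & 0\\ 0 & \Theta_k^{(\mu)}\end{pmatrix}.
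\]
This matrix has rank at most $m$. Its leading block $\Lambda_k+\Psi$ is
positive definite, because $\Lambda_k=B_k^{(\mu)}+\Theta_k^{(\mu)}$.
The Schur complement of that block must therefore vanish, that is,
\[
\Theta_k^{(\mu)}=\Psi-\Psi(\Lambda_k+\Psi)^{-1}\Psi
=\Psi(\Lambda_k+\Psi)^{-1}\Lambda_k,
\]
which is the stated formula.
\end{proof}

\smallskip

Nothing was assumed about the rank of $R_\ell$, so our bounds coincide
with those of \cite{mt2025} at every iteration, including the last one.
Numerical experiments with them are reported in \cite[section~9]{mt2025}.

\section{Conclusion}

We have shown that the error matrix of BCG and its Gauss-Radau bound are
$R_k^TA^{-1}R_k$ and $R_k^TA_k^{-1}R_k$, where the matrices $A_k$ increase
with $k$ and stay below $A$. The theorem of Meurant and Tich\'{y} follows
by inverting these inequalities, and strictness comes from the fact that
$A_k$ agrees with $A$ exactly on the block Krylov subspace. The argument
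does not require the algorithm to terminate.

As in \cite{mt2025}, the residual blocks before the last one must have
full column rank. Our proof uses global orthogonality, and we make no
claim about the behavior of the bounds in finite precision arithmetic.

\end{document}
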